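\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}

\title{A Short Convergence Proof for the Splitting Approach to\\
Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Symmetric Nonnegative Matrix Factorization (NMF) can be computed by giving the factor two copies and penalizing their difference. Li, Zhu, Li, and Liu proved that three alternating algorithms for this penalized problem converge, at least sublinearly, to a critical point of the symmetric one. Their analysis extends the nonsmooth Kurdyka--\L{}ojasiewicz framework. We prove the full theorem with two short lemmas and one matrix identity. The only result we quote is the classical gradient inequality for polynomials. The constraints are handled by restricting the objective to the support of the iterate, and progress is measured only by the decrease of the objective. Convergence and its rate then follow from two telescoping integrals.
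\end{abstract}
\begin{IEEEkeywords}
Symmetric nonnegative matrix factorization, alternating minimization, convergence, \L{}ojasiewicz inequality.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Given a symmetric matrix $X\in\R^{n\times n}$ and a rank $r$, symmetric Nonnegative Matrix Factorization (NMF) is the problem
\begin{equation}\label{eq:sym}
\min_{U\in\R^{n\times r}}\ h(U)=\tfrac12\|X-UU^\T\|_F^2\quad\text{subject to } U\ge0,
\end{equation}
where inequalities are entrywise. To make alternating methods available, one fixes $\lambda>0$ and passes to
\begin{equation}\label{eq:split}
\min_{U,V\in\R^{n\times r}}\ g(U,V)=\tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2\quad\text{subject to } U,V\ge0.
\end{equation}
This reformulation was used by Kuang, Yun, and Park \cite{kuang}. Li, Zhu, Li, and Liu \cite{li}, extending \cite{zhu}, analyzed three algorithms for it: SymANLS, SymHALS, and A-SymHALS. Their main theorem \cite[Theorem 3]{li} assumes a feasible start $U_0=V_0\ge0$ (see \cite[Lemma 1]{li}) and
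\begin{equation}\label{eq:old}
\lambda>\tfrac12\left(\|X\|_2+\|X-U_0U_0^\T\|_F-\sigma_n(X)\right),
\end{equation}
where $\sigma_n(X)$ is the smallest eigenvalue of $X$. It states that the iterates of each algorithm converge, at least sublinearly, to a pair $(U^\star,U^\star)$ with $U^\star$ critical for \eqref{eq:sym}.

The proof in \cite{li} passes through nine lemmas. It imports the Kurdyka--\L{}ojasiewicz (KL) theorem for nonsmooth functions \cite{bdl}, results on limit sets \cite{bst}, and the analysis of a nonlinear recursion for the rate \cite{ab}. It also enlarges the usual KL argument in order to follow the inner iterates of A-SymHALS. Our purpose is to show that much less is needed.

\subsection{Main Contributions}

We prove the whole theorem, rate included, by one argument that applies to all three algorithms. Three observations shorten it.
\begin{itemize}
\item \emph{Nonsmooth analysis is unnecessary.} An iterate has one of finitely many supports. On its own support it is nearly stationary for an \emph{unconstrained} polynomial. The classical gradient inequality therefore suffices, and the proof uses no subdifferentials.
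\item \emph{Inner iterates need not be followed.} We bound every error by the decrease of $g$ during one outer iteration, instead of by a step length. Decreases cannot cancel each other, so the order and repetition of the updates play no role.
\item \emph{No recursion has to be solved.} The usual KL argument bounds the gradient after a step by the length of that step. This couples consecutive steps and leads to one recursion for convergence and another for the rate. The inequality $(a+b)^\theta\le a^\theta+b^\theta$ removes the coupling. Convergence and the rate then come from integrating $t^{-\theta}$ and $t^{-2\theta}$.
\end{itemize}

\subsection{Related Work}

The shortest previous route to convergence that we know of is to check the hypotheses of an abstract KL theorem, such as those of Attouch, Bolte, and Svaiter \cite{abs} or Xu and Yin \cite{xy}. The recent extensions of \cite{li} by Yang, Wan, Zhang, and Liang \cite{yang} and by Hu \cite{hu} also work in the KL framework. Written out in full, that route contains estimates like our Lemma~\ref{lem:sweep}, followed by the nonsmooth KL theorem and the two recursions. We replace the nonsmooth theorem by Lemma~\ref{lem:support} and the recursions by \eqref{eq:key}--\eqref{eq:time}.

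The closest work in spirit is Uschmajew's proof for alternating least squares \cite{usch}. It also rests on the classical inequality, but it treats unconstrained cyclic updates, where the block gradient vanishes after each update, and it quotes the convergence and rate theorems.

Our devices have precedents, and the contribution is their combination. The length estimate by integration is due to \L{}ojasiewicz, and in discrete form to Absil, Mahony, and Andrews \cite{ama}. Restriction to a support is an elementary instance of the stratification idea in \cite{bdls}. Merlet and Pierre \cite{mp} overcome the same coupling for the backward Euler scheme by a case distinction. Absorbing a small term by subadditivity is familiar from the study of dissipative systems \cite{hj}.

For equality of the factors, Section~\ref{sec:exact} condenses the computation of \cite{zhu,li} by keeping the residual $UV^\T-X$ in one piece. This gives a threshold no larger than \eqref{eq:old}. We do not claim that threshold as new: the residual test and the resulting bound appear, for more general losses, in \cite{hu}, where the test is attributed to earlier work of Hu and coauthors.

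\section{From Penalized NMF Back to Symmetric NMF}\label{sec:exact}

\subsection{Notations}

We regard $W=(U,V)$ as a vector in $\R^N$, $N=2nr$, with entries $W[i]$ and Euclidean norm $\|W\|$. Its support is $\{i:W[i]\ne0\}$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\odot$ for the entrywise product, and $\|\cdot\|_2$ for the spectral norm. A point $W$ is \emph{critical} for \eqref{eq:split} if
\begin{equation}\label{eq:kkt}
W\ge0,\qquad \nabla g(W)\ge0,\qquad W\odot\nabla g(W)=0,
\end{equation}
and likewise for \eqref{eq:sym} with $h$. This is the definition of \cite{li}, written entry by entry.

\subsection{Critical Points Have Equal Factors}

The idea is to compare $(U,V)$ with the feasible point $(V,U)$.

\begin{thm}\label{thm:equal}
Let $(U,V)$ be critical for \eqref{eq:split}. If $2\lambda>\|UV^\T-X\|_2$, or if $2\lambda>\|UV^\T\|_2-\sigma_n(X)$, then $U=V$ and $U$ is critical for \eqref{eq:sym}.
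\end{thm}

\begin{proof}
Put $R=UV^\T-X$ and $D=U-V$, so that $\nabla g(U,V)=(RV+\lambda D,\ R^\T U-\lambda D)$. Since $X$ is symmetric,
\[
DV^\T-UD^\T=(R-R^\T)-DD^\T .
\]
By \eqref{eq:kkt}, the gradient is orthogonal to $(U,V)$ and has nonnegative inner product with $(V,U)$. Hence
\begin{align*}
0\ge\langle\nabla g(U,V),(D,-D)\rangle
&=\langle R,\,DV^\T-UD^\T\rangle+2\lambda\|D\|_F^2\\
&=\tfrac12\|R-R^\T\|_F^2-\langle RD,D\rangle+2\lambda\|D\|_F^2 .
\end{align*}
If $D\ne0$, either hypothesis gives $\langle RD,D\rangle<2\lambda\|D\|_F^2$, a contradiction. So $U=V$. As $\nabla h(U)=2\nabla_Ug(U,U)$, condition \eqref{eq:kkt} shows that $U$ is critical for \eqref{eq:sym}.
\end{proof}

\begin{thm}\label{thm:level}
Suppose that
\begin{equation}\label{eq:new}
\lambda>\tfrac12\|X-U_0U_0^\T\|_F .
\end{equation}
If $(U,V)$ is critical for \eqref{eq:split} and $g(U,V)\le g(U_0,U_0)$, then $U=V$ and $U$ is critical for \eqref{eq:sym}.
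\end{thm}

\begin{proof}
We have $\|UV^\T-X\|_2\le\sqrt{2g(U,V)}\le\|X-U_0U_0^\T\|_F<2\lambda$, so Theorem~\ref{thm:equal} applies.
\end{proof}

\section{Alternating Algorithms for Symmetric NMF}

\subsection{ANLS-type and HALS-type Methods}

Completing the square gives
\begin{equation}\label{eq:square}
g(W)=\tfrac12\|X+\lambda I-UV^\T\|_F^2+\tfrac\lambda2\|W\|^2-\lambda\operatorname{trace}(X)-\tfrac{n\lambda^2}{2}.
\end{equation}
Thus $g$ has bounded sublevel sets, and it is $\lambda$-strongly convex in each factor when the other is fixed.

\begin{defi}[sweep]
A \emph{block} is a set of entries lying all in $U$ or all in $V$. An \emph{update} minimizes $g$ over the nonnegative values of one block, with the other entries fixed. An \emph{$m$-sweep} is a succession of at most $m$ updates whose blocks together contain every entry.
\end{defi}

One iteration of each algorithm in \cite{li} is a sweep.
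\begin{itemize}
\item SymANLS updates all of $U$ and then all of $V$. Here $m=2$.
\item SymHALS updates the columns $u_1,\dots,u_r$ and then $v_1,\dots,v_r$. Here $m=2r$. With $\overline X=X-\sum_{j\ne i}u_jv_j^\T$, the update of $u_i$ is $\max\{(\overline X+\lambda I)v_i,0\}/(\|v_i\|^2+\lambda)$, and that of $v_i$ is analogous.
\item A-SymHALS passes $L$ times through the columns of $U$ and then $L$ times through those of $V$, for a fixed $L\ge1$, following \cite{gg}. Here $m=2rL$.
\end{itemize}

\subsection{Convergence Results}

\begin{thm}[convergence to a critical point of symmetric NMF]\label{thm:main}
Fix $\lambda>0$, $m$, and $W_0\ge0$. For each $k\ge0$, let $W_{k+1}$ be obtained from $W_k=(U_k,V_k)$ by an $m$-sweep. Then there are a critical point $W^\star=(U^\star,V^\star)$ of \eqref{eq:split} and a number $\alpha>0$ such that
\[
\|W_k-W^\star\|=O(k^{-\alpha}).
\]
If moreover $V_0=U_0$ and \eqref{eq:new} holds, then $U^\star=V^\star$ and $U^\star$ is critical for \eqref{eq:sym}.
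\end{thm}

The proof is given in Section~\ref{sec:proof}.

\begin{remark}
Since $\|X\|_2\ge\sigma_n(X)$, condition \eqref{eq:old} implies \eqref{eq:new}. Hence Theorems \ref{thm:equal}, \ref{thm:level}, and \ref{thm:main} contain Theorems 1, 2, and 3 of \cite{li}, respectively. The blocks and their order may also change from one sweep to the next.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Notations and the Basic Ingredient}

Updates do not increase $g$, and $g\ge0$. So $g(W_k)$ decreases to a limit $g^\star$. Set
\[
e_k=g(W_k)-g^\star,\qquad \delta_k=e_k-e_{k+1}.
\]
Both are nonnegative and tend to zero. By \eqref{eq:square}, all points visited during all sweeps lie in one ball, on which the polynomial map $\nabla g$ is Lipschitz. The letter $C$ denotes a positive constant that is independent of $k$ and may change between occurrences.

We quote one result.

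\begin{fact}[{\L{}ojasiewicz \cite[p.~92]{loj}; see also \cite{ama}}]\label{fact}
Let $p$ be a real polynomial on $\R^d$ and let $a\in\R^d$. There are $\theta\in(0,1)$ and $C>0$ such that $|p(x)-p(a)|^\theta\le C\|\nabla p(x)\|$ for all $x$ in an open neighborhood of $a$.
\end{fact}

\subsection{Supporting Results}

The first lemma says that a sweep with a small decrease moves little and ends at a point that nearly satisfies \eqref{eq:kkt}.

\begin{lem}\label{lem:sweep}
For every $k$ there is a vector $M_k\ge0$ with $W_{k+1}\odot M_k=0$ such that
\[
\|W_{k+1}-W_k\|\le C\sqrt{\delta_k},\qquad \|\nabla g(W_{k+1})-M_k\|\le C\sqrt{\delta_k}.
\]
\end{lem}

\begin{proof}
Let $Y\to Y'$ be an update of a block $B$ in the sweep from $W_k$ to $W_{k+1}$. Optimality of $Y'$ gives
\begin{equation}\label{eq:block}
\partial_ig(Y')\ge0,\qquad Y'[i]\,\partial_ig(Y')=0\qquad(i\in B).
\end{equation}
Since $Y\ge0$ and $Y=Y'$ outside $B$, we get $\langle\nabla g(Y'),Y-Y'\rangle\ge0$. Strong convexity then yields
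\[
\tfrac\lambda2\|Y-Y'\|^2\le g(Y)-g(Y')\le\delta_k .
\]
So every point of the sweep, including $W_k$, lies within $m\sqrt{2\delta_k/\lambda}$ of $W_{k+1}$.

For each $i$, let $Y'$ be the result of the last update in the sweep whose block contains $i$, and set $M_k[i]=\partial_ig(Y')$. Then $Y'[i]=W_{k+1}[i]$, so \eqref{eq:block} gives $M_k\ge0$ and $W_{k+1}\odot M_k=0$. Finally, $|\partial_ig(W_{k+1})-M_k[i]|\le C\|W_{k+1}-Y'\|\le C\sqrt{\delta_k}$.
\end{proof}

The second lemma is Fact~\ref{fact} applied to one support at a time. Let $\nabla^\circ g(W)$ be the vector $\nabla g(W)$ with its entries outside the support of $W$ set to zero.

\begin{lem}\label{lem:support}
There is $\theta\in(\frac12,1)$ such that $e_k^\theta\le C\|\nabla^\circ g(W_k)\|$ for all large $k$.
\end{lem}

\begin{proof}
Once $e_k\le1$, the inequality is preserved when $\theta$ or $C$ is increased. There are finitely many supports, so it suffices to treat an infinite subsequence with a fixed support $S$. If $S$ is empty, the subsequence is constant and $e_k=0$ along it.

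Otherwise let $p$ be the restriction of $g$ to the coordinate subspace $\R^S$. Along the subsequence, $\|\nabla p(W_k)\|=\|\nabla^\circ g(W_k)\|$. Its cluster points form a compact subset of $\R^S$ on which $p=g^\star$. Cover this set by finitely many of the neighborhoods that Fact~\ref{fact} provides at its points. By boundedness, their union contains all but finitely many terms of the subsequence. Take the largest of their constants $\theta$ and $C$.
\end{proof}

\subsection{Formal Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Convergence and rate.} If some $e_k$ is zero, then $\delta_j=0$ for all $j\ge k$, and the sequence is eventually constant by Lemma~\ref{lem:sweep}. So assume that $e_k>0$ for all $k$.

The vector $M_k$ vanishes on the support of $W_{k+1}$. The two lemmas therefore give an index $k_0$ such that, for $k\ge k_0$, we have $\delta_k\le1$ and
\begin{equation}\label{eq:after}
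e_{k+1}^\theta\le C\|\nabla g(W_{k+1})-M_k\|\le C\sqrt{\delta_k}.
\end{equation}
Because $\frac12\le\theta\le1$, the same bound holds one index earlier:
\begin{equation}\label{eq:key}
e_k^\theta=(e_{k+1}+\delta_k)^\theta\le e_{k+1}^\theta+\delta_k^\theta\le C\sqrt{\delta_k}.
\end{equation}
That is, $1\le C\sqrt{\delta_k}\,e_k^{-\theta}$. Multiplying this by the step bound of Lemma~\ref{lem:sweep}, or by itself, gives respectively
\begin{align}
\|W_{k+1}-W_k\|&\le C\delta_ke_k^{-\theta}\le C\int_{e_{k+1}}^{e_k}t^{-\theta}\,dt,\label{eq:length}\\
1&\le C\delta_ke_k^{-2\theta}\le C\int_{e_{k+1}}^{e_k}t^{-2\theta}\,dt.\label{eq:time}
\end{align}
Since $\theta<1$, the right side of \eqref{eq:length} is summable, so $W_k$ converges to some $W^\star$. Now sum \eqref{eq:length} over the indices from $k$ on, and sum \eqref{eq:time} over the indices $k_0,\dots,k-1$. Using $2\theta>1$ for the latter, we obtain
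\[
\|W_k-W^\star\|\le Ce_k^{1-\theta},\qquad k-k_0\le Ce_k^{1-2\theta}.
\]
Hence $\|W_k-W^\star\|=O(k^{-\alpha})$ with $\alpha=(1-\theta)/(2\theta-1)$.

\emph{The limit.} In both cases $W_k\to W^\star\ge0$ and $\delta_k\to0$, so $M_k\to\nabla g(W^\star)$ by Lemma~\ref{lem:sweep}. Passing to the limit in $M_k\ge0$ and $W_{k+1}\odot M_k=0$ gives \eqref{eq:kkt} at $W^\star$. Since $g(W^\star)\le g(W_0)$, Theorem~\ref{thm:level} gives the last assertion.
\end{proof}

\begin{remark}
The theorem in \cite{li} names no exponent, but its proof ties the rate to the KL exponent of $f$, the sum of $g$ and the indicator of the orthant. That information is also recovered here. The vector $\nabla g(W_{k+1})-M_k$ is a subgradient of $f$ at $W_{k+1}$. So, when all $e_k$ are positive, \eqref{eq:after} holds for large $k$ with any KL exponent $\theta\in[0,1)$ of $f$ at $W^\star$. For $\theta>\frac12$ the proof gives the rate $k^{-(1-\theta)/(2\theta-1)}$. For $\theta\le\frac12$ we may use $\theta=\frac12$. Then \eqref{eq:key} reads $e_k\le C(e_k-e_{k+1})$, and \eqref{eq:length} gives linear convergence of the iterates. For $\theta=0$, \eqref{eq:after} contradicts $\delta_k\to0$, so the sequence must be eventually constant.
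\end{remark}

\section{Conclusion}

The convergence theorem of Li, Zhu, Li, and Liu follows from one estimate for a sweep, the classical gradient inequality on each support, and a comparison of $(U,V)$ with $(V,U)$. Apart from that comparison, the proof uses only that $g$ is a polynomial with bounded sublevel sets that is uniformly strongly convex in each block. The convergence argument therefore applies unchanged to exact block minimization for nonnegative tensor factorization with a squared-norm penalty on every factor.

\begin{thebibliography}{99}

\bibitem{kuang} D.~Kuang, S.~Yun, and H.~Park, ``SymNMF: Nonnegative low-rank approximation of a similarity matrix for graph clustering,'' \emph{J. Global Optim.}, vol.~62, 2015.

\bibitem{li} X.~Li, Z.~Zhu, Q.~Li, and K.~Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~35, 2023. arXiv:2301.10499.

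\bibitem{zhu} Z.~Zhu, X.~Li, K.~Liu, and Q.~Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in \emph{Proc. NeurIPS}, 2018. arXiv:1811.05642.

\bibitem{bdl} J.~Bolte, A.~Daniilidis, and A.~Lewis, ``The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol.~17, 2007.

\bibitem{bst} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, 2014.

\bibitem{ab} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.

\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, 2013.

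\bibitem{xy} Y.~Xu and W.~Yin, ``A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion,'' \emph{SIAM J. Imaging Sci.}, vol.~6, 2013.

\bibitem{yang} L.~Yang, H.~Wan, M.~Zhang, and L.~Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.

\bibitem{hu} E.~Hu, ``Spectral thresholds and observation masks for factor agreement in low-rank PSD learning,'' arXiv:1811.01198, revised version.

\bibitem{usch} A.~Uschmajew, ``A new convergence proof for the higher-order power method and generalizations,'' \emph{Pac. J. Optim.}, vol.~11, 2015. arXiv:1407.4586.

\bibitem{ama} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.

\bibitem{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, 2007.

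\bibitem{mp} B.~Merlet and M.~Pierre, ``Convergence to equilibrium for the backward Euler scheme and applications,'' \emph{Commun. Pure Appl. Anal.}, vol.~9, 2010.

\bibitem{hj} A.~Haraux and M.~A. Jendoubi, \emph{The Convergence Problem for Dissipative Autonomous Systems: Classical Methods and Recent Advances}. Springer, 2015.

\bibitem{gg} N.~Gillis and F.~Glineur, ``Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization,'' \emph{Neural Comput.}, vol.~24, 2012.

\bibitem{loj} S.~\L{}ojasiewicz, \emph{Ensembles semi-analytiques}. Lecture notes, Institut des Hautes \'Etudes Scientifiques, 1965.

\end{thebibliography}

\end{document}
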